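# Coordinated Output Regulation under Intermittently Connected Topologies: An Asymptotically Sharp Order Law for Linear Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much controller memory is needed for coordinated output regulation of heterogeneous linear agents when the network is connected only part of the time. The edge weights are bounded and may vary arbitrarily fast. We assume that a leader-rooted spanning tree, with weights bounded below, is present throughout intervals of some minimum length that fill a fraction $\rho$ of the time. For agents of observability index $d\ge2$ that can be regulated by feedback from their observable states, we construct linear time-invariant controllers for every $\rho>0$. Their order does not depend on the number of agents, their instability, or the minimum interval length. We also prove a lower bound for all linear time-invariant controllers. In the worst case over such agents, the least order per measured output is $(1+o(1))\,d/\rho$ as $d\to\infty$, uniformly in $\rho$, and it is within absolute constant factors of $d/\rho$ for every $d\ge2$. For identical observers that exchange a scalar output estimate over arbitrarily large balanced networks, we find the critical fraction exactly.

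**Keywords:** Heterogeneous linear systems; Coordinated output regulation; Switching topology; Dwell time; Controller order

## 1 Introduction

A network of integrators reaches agreement when its graph is uniformly jointly connected [3]. This extends to several classes of linear agents without exponentially unstable modes [4,5]. Unstable agents are harder to coordinate, because their errors grow while the network is disconnected.

For undirected jointly connected graphs with a dwell time, the authors of [6,7] allow instability up to a bound set by the switching. The approach of [8] treats unstable agents by transforming the network. Arbitrary instability can be handled by high gain when the graph is frequently connected [9], or always connected [10], again with a dwell time.

Meng, Yang, Dimarogonas and Johansson [1] bring the frequently connected case to heterogeneous agents with individual offsets, building on the observer of [2]. They assume finitely many graphs, a dwell time, and a sufficiently large ratio $\kappa$ of connected to disconnected time. They note that their bound on $\kappa$ may not be tight, and they propose relaxing the dwell time. These two questions are linked. Chitour and Sigalotti [11] show that, for a planar system with an intermittent input and no dwell time, static feedback cannot give arbitrary decay rates if the active fraction is small.

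In this paper, we keep the agents and the information structure of [1]. The graph need not remain constant on any interval, and it need not belong to a finite set. We require only that it stay connected throughout intervals, called *spells*, of some minimum length $\tau>0$ and of total density $\rho$. Between spells the weights are arbitrary. We show that the connected fraction needed is governed by the order of the controller. Let $d\ge2$ be the observability index, and let $N$ be the number of controller states per measured output.

1. On arbitrary directed networks, agents that can be regulated from their observable states can be coordinated whenever $(N-1)\rho>d+3d^{1/3}\ln(2d)$. The messages have the same size as in [1].
2. Every linear time-invariant (LTI) controller with which integrators track a polynomial of degree $d-1$ satisfies $(N+1)\rho\ge\max\{d-4\sqrt d,\ d/200\}$. This holds for any gains and any message size.
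3. On balanced networks, $N\rho>d-1$ suffices. For identical observers exchanging a scalar output estimate over arbitrarily large balanced networks, the exact critical fraction is given by (12) below. It equals $1-1/d$ when $N=d$, which is the form of observer used in [1].

The design uses a differentiating filter that approximates one with finite memory. Finite-memory observers and differentiators are well known [13,14], and the underlying approximation problem is related to that of Pritsker and Varga [15]. The contributions here are the switching guarantee, the order that it requires, and the matching lower bounds.

Section 2 describes the network, and Section 3 states the problem. Section 4 gives the design. Section 5 proves the lower bound and the order law. Section 6 contains two case studies, and Section 7 concludes.

## 2 Network Model

Node $0$ is the leader, and nodes $1,\dots,n$ are the followers. The weight $a_{ij}(t)\in[0,\bar a]$ of the edge from $j$ to $i$ is a measurable function of time, with $a_{ii}=a_{0j}=0$. The grounded Laplacian $L(t)\in\mathbb R^{n\times n}$ has entries $l_{ii}=\sum_{j=0}^na_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$.

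Fix $\underline a\in(0,\bar a]$. The graph is *rooted* at time $t$ if its edges of weight at least $\underline a$ contain a directed spanning tree with root $0$. It is *balanced* if $\sum_{j\ge1}a_{ij}=\sum_{j\ge1}a_{ji}$ for every follower $i$. In that case $L+L^{\rm T}\ge0$. Undirected follower graphs are balanced.

The following fact is standard [3]. We include a proof to show that its constants do not depend on the speed of switching.

**Lemma 1.** *There are $C_\Psi,\gamma>0$, depending only on $n,\underline a,\bar a$, with the following property. For every $k>0$, the transition matrix of $\dot y=-kL(t)y$ satisfies $\|\Psi_k(t,s)\|_\infty\le1$ for $t\ge s$. If the graph is rooted throughout $[s,t]$, then $\|\Psi_k(t,s)\|_\infty\le C_\Psi e^{-k\gamma(t-s)}$.*

*Proof.* By rescaling time, take $k=1$ and $s=0$. The matrix $\Psi_1$ is nonnegative with row sums at most one, which gives the first bound.

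Put $v=\mathbf 1-\Psi_1(t,0)\mathbf 1$, $v_0=1$ and $w_i=e^{n\bar at}v_i$. Then $\dot w_i\ge\sum_{j\ge0}a_{ij}w_j\ge0$. Suppose that $w_j\ge\delta$ on a proper subset of the nodes containing $0$. At every instant, an edge of weight at least $\underline a$ leaves this subset. One time unit later, some node outside it therefore has $w_i\ge\underline a\delta/n$.

Starting from $\{0\}$, after $n$ steps all $v_i(n)$ have a uniform positive lower bound. Thus $\|\Psi_1(n,0)\|_\infty$ is uniformly less than one, and iteration proves the claim. ∎

Throughout, $J$ is the $d\times d$ upper shift matrix, $c=[1\ 0\ \cdots\ 0]$, and $\nu(s)=(1,s,\dots,s^{d-1})^{\rm T}$. Thus $c\nu(s)=1$ and $J\nu(s)=s\nu(s)+O(s^d)$ as $s\to0$. The first coordinate vector of any dimension is $\mathbf e_1$.

## 3 Problem Formulation

### 3.1 Agent Dynamics

As in [1], the agents, their individual exosystems and the group exosystem are
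$$
\dot x_i=A_ix_i+B_iu_i,\qquad \dot\omega_i=S_i\omega_i,\qquad \dot x_0=A_0x_0 .
$$
The regulation error is $e_i=D_{si}x_i+D_{wi}\omega_i+D_0x_0$. All three systems may be exponentially unstable.

### 3.2 Control Architecture

Agent $i$ has a local measurement $y_{si}=C_{si}x_i+C_{wi}\omega_i\in\mathbb R^{p_1}$, where $p_1=0$ is allowed. Let $y_{di}=C_{di}x_i$ and $y_{d0}=C_0x_0$ take values in $\mathbb R^{p_2}$, and put $p=p_1+p_2$. The network supplies
$$
\zeta_i=\sum_{j=0}^na_{ij}(t)(y_{di}-y_{dj}),\qquad
\hat\zeta_i=\sum_{j=0}^na_{ij}(t)(\hat y_i-\hat y_j),
$$
where $\hat y_i$ is the message of agent $i$ and $\hat y_0=0$.

An *LTI controller* has a finite-dimensional state $z_i$. Both $\dot z_i$ and $u_i$ are constant linear functions of $(z_i,y_{si},\zeta_i,\hat\zeta_i)$. The message $\hat y_i$ is a constant linear function of $(z_i,y_{si})$ and may have any dimension.

Let $w_i={\rm col}(x_i,\omega_i,x_0)$ and $e_{di}=y_{di}-y_{d0}$. Write
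$$
\dot w_i=\bar A_iw_i+\bar B_iu_i,\qquad {\rm col}(y_{si},e_{di})=\bar C_iw_i,
$$
and define
$$
T_i={\rm col}(\bar C_i,\bar C_i\bar A_i,\dots,\bar C_i\bar A_i^{d-1}),\qquad \chi_i=T_iw_i .
$$

**Assumption 1.** The integer $d\ge2$ is at least the observability index of each $(\bar A_i,\bar C_i)$; that is, $\ker T_i$ is $\bar A_i$-invariant. For each $i$, some feedback $u_i=K_i\chi_i$ makes the $x_i$-dynamics Hurwitz and gives $e_i\to0$ from every initial state.

**Remark 1.** This feedback is the one sought in the state-feedback step of [1,2]. It exists under the following conditions:

- $(A_i,B_i)$ is stabilizable and $(A_i,{\rm col}(C_{si},C_{di}))$ is observable.
- The Rosenbrock matrix of $(A_i,B_i,D_{si})$ has full row rank at the eigenvalues of $S_i$ and $A_0$.
- The error $e_i$ vanishes on $\ker T_i$.

Indeed, the quotient by $\ker T_i$ is then the plant $(A_i,B_i)$ driven by a reduced exosystem, and the classical regulator theorem [16] applies.

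### 3.3 Switching Topologies

Fix $\tau>0$ and $\rho\in(0,1)$.

**Assumption 2.** There are disjoint intervals, called spells, each of length at least $\tau$, throughout which the graph is rooted. The time $T^c(t)$ spent in spells during $[0,t]$ satisfies $\liminf_{t\to\infty}T^c(t)/t\ge\rho$.

**Remark 2.** The switching assumptions of [1] imply Assumption 2, with $\tau$ the dwell time and $\rho=\kappa/(1+\kappa)$. Assumption 2 resembles a persistent dwell time [12], but the graph and its spanning tree may change arbitrarily fast even inside a spell. The agents do not know when the spells occur.

### 3.4 Control Objective

Controllers *solve the problem* if $e_i(t)\to0$ for every $i$, all initial states of the agents, exosystems and controllers, and all weights satisfying Assumption 2. The design may depend on the agent models and on $n,\underline a,\bar a,\tau,\rho$.

Let $N^*(d,\rho)$ be the least integer $N$ such that LTI controllers with $\dim z_i\le pN$ solve the problem for every choice of $n,\underline a,\bar a,\tau$ and of agents satisfying Assumption 1.

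## 4 Coordinated Output Regulation with Extended Observer Design

The design has three steps. We put the agents in a common form, construct a scalar filter, and embed the filter in a high-gain observer.

### 4.1 Pseudo-identical Linear Transformation

Since $\ker T_i$ is invariant, $\bar C_i\bar A_i^d$ factors through $T_i$. Therefore, as in [1,2],
$$
\dot\chi_i=(J\otimes I_p+\mathcal L_i)\chi_i+\mathcal B_iu_i,\qquad
{\rm col}(y_{si},e_{di})=(c\otimes I_p)\chi_i. \tag{1}
$$
Here $\mathcal B_i=T_i\bar B_i$, and only the last $p$ rows of $\mathcal L_i$ can be nonzero.

### 4.2 Filter Design

A *filter of order $N$ and decay rate $\beta>0$* is a real rational function
$$
f(s)=s-a-\hat h(s),\qquad f(s)=O(s^d)\ \text{ as }s\to0,
$$
where $\hat h$ is strictly proper with denominator $(s+\beta)^{N-1}$. We write $h$ for the impulse response of $\hat h$. The filter has *growth rate* $\alpha>0$ if one of the following holds:

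- **(D)** $a=0$ and $\int_0^\infty|h(t)|e^{-\alpha t}dt<\alpha$.
- **(B)** ${\rm Re}\,f(s)\ge0$ on the line ${\rm Re}\,s=\alpha$.

Condition (D) will be used for general directed graphs, and (B) for balanced graphs. Under (D), convolution with $h$ differentiates every polynomial of degree less than $d$ exactly.

**Lemma 2.** *Let $\Delta=3d^{1/3}\ln(2d)$, and suppose that $\rho_0=(d+\Delta)/(N-1)<1$. Then there is a filter of order $N$ with $\beta=1/\rho_0-1$ that satisfies (D) with $\alpha=1$.*

*Proof.* Put $M=N-1$, $b=1/\rho_0$ and $u=s-1$. Let $H^2$ be the space of Laplace transforms of real functions in $L^2(0,\infty)$, with the $L^2$ norm. Every $\phi\in H^2$ satisfies
$$
|\phi(u)|\le\|\phi\|/\sqrt{2\,{\rm Re}\,u}. \tag{2}
$$
Define
$$
\Theta_1(u)=\Big(\frac{1-u}{1+u}\Big)^d,\qquad \Theta_b(u)=\Big(\frac{b-u}{b+u}\Big)^M .
$$
Let $\mathcal K_1$ and $\mathcal K_b$ be the spaces of strictly proper real rational functions with denominators $(1+u)^d$ and $(b+u)^M$. The orthogonal complement of $\mathcal K_b$ in $H^2$ is $\Theta_bH^2$. Parseval's formula gives
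$$
\langle v,\phi\rangle=\operatorname*{Res}_{u=-1}v(u)\phi(-u),\qquad v\in\mathcal K_1,\ \phi\in H^2. \tag{3}
$$

*Step I: a contour estimate.* Set $\delta=d^{-1/3}/2$, and let $\mathcal O$ be the circle with diameter $[-1/\delta,-\delta]$. It surrounds $-1$ and has length at most $\pi/\delta$. On $\mathcal O$ we have $|\Theta_1|=\big(\frac{1+\delta}{1-\delta}\big)^d$.

The circle lies in the disc with diameter $[-b^2/\delta,-\delta]$, where $|1/\Theta_b|\le\big(\frac{b-\delta}{b+\delta}\big)^M$. Since $2x\le\ln\frac{1+x}{1-x}\le2x+x^3$ for $0\le x\le\frac12$, we obtain on $\mathcal O$
$$
|\Theta_1/\Theta_b|\le e^{-2\delta\Delta+d\delta^3}=\frac{e^{1/8}}{8d^3}=:E .
$$
For $v\in\mathcal K_1$, the function $v(-u)/\Theta_1(-u)$ lies in $H^2$ and has norm $\|v\|$. Hence (2) gives
$$
|v/\Theta_b|\le E\|v\|/\sqrt{2\delta}\quad\text{on }\mathcal O. \tag{4}
$$

*Step II: interpolation.* Since $\Theta_b(-u)=1/\Theta_b(u)$, equations (2)–(4) imply
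$$
|\langle v,\Theta_b\phi\rangle|\le\frac{E}{4\delta^2}\|v\|\|\phi\|\le\tfrac12\|v\|\|\phi\| .
$$
The orthogonal projection $\Pi$ onto $\mathcal K_b$ therefore satisfies $\|\Pi v\|\ge\|v\|/2$ on $\mathcal K_1$. Define
$$
\Lambda(v)=\operatorname*{Res}_{u=-1}\frac{(1+u)v(u)}{\Theta_b(u)} .
$$
On $\mathcal O$ we have $|1+u|\le1/\delta$, so (4) gives $|\Lambda(v)|\le E\|v\|/(2\sqrt2\,\delta^{5/2})$. Apply the Riesz theorem to the functional $\Pi v\mapsto\Lambda(v)$. It yields $\psi\in\mathcal K_b$ with
$$
\langle v,\psi\rangle=\Lambda(v)\quad(v\in\mathcal K_1),\qquad \|\psi\|\le E/(\sqrt2\,\delta^{5/2}).
$$
Let $G(u)=\Theta_b(u)\psi(-u)$. Then $G\in\mathcal K_b$ and $\|G\|=\|\psi\|$. By (3), the function $v\,(G-1-u)/\Theta_b$ has zero residue at $-1$ for every $v\in\mathcal K_1$. Hence $G(u)=1+u+O((1+u)^d)$.

Set $\hat h(s)=G(s-1)$. Its denominator is $(s+\beta)^M$, and $s-\hat h(s)=O(s^d)$.

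*Step III: the integral bound.* The impulse response of $G$ is $g(t)=h(t)e^{-t}$. It is a combination of the orthonormal Laguerre functions $\sqrt{2b}\,e^{-bt}\mathrm L_j(2bt)$ with $j<M$. The recurrence
$$
x\mathrm L_j=(2j+1)\mathrm L_j-(j+1)\mathrm L_{j+1}-j\mathrm L_{j-1}
$$
gives $\|tg\|_2\le(2M/b)\|g\|_2$.

Carlson's inequality [17] states that $\|g\|_1^2\le\pi\|g\|_2\|tg\|_2$ on $(0,\infty)$. Since $M/b=d+\Delta\le4d$, we conclude that
$$
\|g\|_1\le\sqrt{4\pi d}\;E\,\delta^{-5/2}<3d^{-5/3}<1 .\qquad∎
$$

**Remark 3.** After a Möbius transformation, Lemma 2 concerns approximation on a disc by polynomials with a high-order zero outside the disc. The limiting theory of such approximation, with $d$ and $N$ growing in proportion, is developed in [15]. The direct proof above gives the bound for all $d$ and $N$ that is needed here.

### 4.3 Extended Observer Design

Given a filter, take a minimal realization $\hat h(s)=c_h(sI-H)^{-1}b_h$ and put
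$$
F=\begin{bmatrix}a&c_h\\ b_h&H\end{bmatrix}.
$$
Define the matrix $X$ by $X\nu(s)={\rm col}(1,(sI-H)^{-1}b_h)+O(s^d)$. Since
$$
(sI-F)\,{\rm col}(1,(sI-H)^{-1}b_h)=f(s)\mathbf e_1=O(s^d),
$$
we have $FX=XJ$ and $\mathbf e_1^{\rm T}X=c$. It follows that $\mathbf e_1^{\rm T}F^jX=cJ^j$ for all $j$. Hence $X$ has a left inverse $X^+$.

Let $D_\varepsilon={\rm diag}(1,\varepsilon,\dots,\varepsilon^{d-1})$. The proposed observer is
$$
\begin{aligned}
\varepsilon\dot{\hat\xi}_i&=(F\otimes I_p)\hat\xi_i+\varepsilon(XD_\varepsilon\otimes I_p)(\mathcal L_i\hat\chi_i+\mathcal B_iu_i)
+k(\mathbf e_1\otimes I_p)\begin{bmatrix}y_{si}-\hat y_{si}\\ \zeta_i-\hat\zeta_i\end{bmatrix},\\
\hat\chi_i&=(D_\varepsilon^{-1}X^+\otimes I_p)\hat\xi_i,\qquad
{\rm col}(\hat y_{si},\hat y_i)=(\mathbf e_1^{\rm T}\otimes I_p)\hat\xi_i .
\end{aligned}\tag{5}
$$
Its order is at most $pN$, and its message $\hat y_i$ has dimension $p_2$.

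**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that the filter satisfies (D), or that it satisfies (B) and the graph is always balanced. Suppose also that*
$$
(1-\rho)\alpha<\rho\beta. \tag{6}
$$
*Then there are $k,\varepsilon^*>0$, independent of the weight signal, such that $\chi_i-\hat\chi_i\to0$ exponentially for every $\varepsilon\in(0,\varepsilon^*]$. The rate tends to infinity as $\varepsilon\to0$.*

*Proof.* Let $\tilde\xi_i=(XD_\varepsilon\otimes I_p)\chi_i-\hat\xi_i$. Note that $\zeta_i-\hat\zeta_i=\sum_{j\ge1}l_{ij}(e_{dj}-\hat y_j)$. Also,
$$
\varepsilon(D_\varepsilon\otimes I_p)\mathcal L_i(D_\varepsilon^{-1}\otimes I_p)=O(\varepsilon).
$$
By (1) and (5), the error system in the time scale $t/\varepsilon$ is therefore an $O(\varepsilon)$ perturbation of $p$ decoupled systems
$$
\dot y_i=ay_i+c_hv_i-k\sum_{j=1}^nl_{ij}y_j,\qquad \dot v_i=Hv_i+b_hy_i. \tag{7}
$$
For the $p_1$ local outputs, $L$ is replaced by $I_n$, and the same estimates apply. Eliminating $v$ gives
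$$
y(t)=\Psi_k(t,0)y(0)+\int_0^t\Psi_k(t,s)\big[ay+h*y+r\big](s)\,ds, \tag{8}
$$
where $r_i(s)=c_he^{Hs}v_i(0)$. Write $Y_\lambda=\sup_{0\le s\le t}e^{-\lambda s}\|y(s)\|_\infty$, and let $Z$ be the norm of the initial state. Below, $C\ge1$ denotes constants independent of the signal and of $\varepsilon$.

*Arbitrary intervals.* Under (D), Lemma 1 and (8) give
$$
Y_\alpha\le CZ+\frac{Y_\alpha}{\alpha}\int_0^\infty|h(s)|e^{-\alpha s}ds .
$$
Thus $Y_\alpha\le CZ$, and the transition matrix of (7) is bounded by $Ce^{\alpha t}$.

Under (B), the function $\alpha-a-\hat h(s+\alpha)$ is positive real. The positive real lemma [18] gives $P>0$ such that
$$
\tfrac12\tfrac{d}{dt}v_i^{\rm T}Pv_i\le\alpha v_i^{\rm T}Pv_i+y_i\big((\alpha-a)y_i-c_hv_i\big).
$$
Since $y^{\rm T}Ly\ge0$, the function $V=\sum_i(y_i^2+v_i^{\rm T}Pv_i)$ satisfies $\dot V\le2\alpha V$. The same bound follows.

*Intervals inside a spell.* Choose $\beta'\in(0,\beta)$ with $(1-\rho)\alpha<\rho\beta'$. For $k\gamma>\beta'$, Lemma 1 and (8) give
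$$
Y_{-\beta'}\le CZ+\frac{C_\Psi}{k\gamma-\beta'}\Big(|a|+\int_0^\infty|h(s)|e^{\beta's}ds\Big)Y_{-\beta'} .
$$
Fix $k$ so large that the last coefficient is at most $1/2$. The transition matrix of (7) is then bounded by $Ce^{-\beta't}$.

*Concatenation.* By Gronwall's inequality, the perturbation changes these two exponents by at most $C\varepsilon$. In the original time, $[0,t]$ splits into at most $2t/\tau+3$ intervals, each inside or outside the spells. Hence
$$
\|\tilde\xi(t)\|\le C^{2t/\tau+3}\exp\Big(Ct+\frac{\alpha(t-T^c(t))-\beta'T^c(t)}{\varepsilon}\Big)\|\tilde\xi(0)\| .
$$
By Assumption 2, the exponential growth rate of $\tilde\xi$ is at most
$$
\frac{2\ln C}{\tau}+C-\frac{\rho\beta'-(1-\rho)\alpha}{\varepsilon},
$$
which tends to $-\infty$ as $\varepsilon\to0$. Finally, $\chi_i-\hat\chi_i=(D_\varepsilon^{-1}X^+\otimes I_p)\tilde\xi_i$. ∎

### 4.4 Observer-based Controller

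**Theorem 1.** *Let Assumptions 1 and 2 hold, and let*
$$
(N-1)\rho>d+3d^{1/3}\ln(2d).
$$
*Then the observer (5), with suitable $f,k,\varepsilon$ and with $u_i=K_i\hat\chi_i$, solves the problem. Its order is at most $pN$.*

*Proof.* Lemma 2 applies with $\rho_0<\rho$, which gives (6). By Lemma 3, $u_i-K_i\chi_i\to0$ exponentially. Compare $x_i$ with the trajectory under $u_i=K_i\chi_i$ from the same initial state. Their difference obeys a Hurwitz system with a vanishing input, so it tends to zero. Assumption 1 then gives $e_i\to0$. ∎

**Remark 4.** The extra states are the price of unrestricted switching. With finitely many graphs and a dwell time, the filter $f=s^d/(s+1)^{d-1}$ of order $d$ works for every $\rho>0$.

To see this, take $k$ so large that all roots of $f+k\lambda$ are stable for each nonzero Laplacian eigenvalue $\lambda$. For $\lambda=0$ the roots are at the origin. Each frozen system (7) then grows at most like $C_\alpha e^{\alpha t}$ for every $\alpha>0$. The concatenation step applies to the intervals of constant graph, with $\alpha$ chosen small enough for (6).

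## 5 Necessary Controller Order

We now consider arbitrary LTI controllers. The first step turns regulation into an inequality between a growth rate and a decay rate. The second step bounds the dimension in terms of these rates.

### 5.1 Irreducible Modes

For a switched linear system, a *word* is a piecewise constant switching signal of finite duration. We use the same symbol for its transition matrix.

Suppose that the modes have no common invariant subspace other than zero and the whole space. Then there are $c_0>0$ and a finite set $\mathcal Q$ of words such that
$$
\max_{Q\in\mathcal Q}\|UQY\|\ge c_0\|U\|\|Y\|\quad\text{for all square matrices }U,Y. \tag{9}
$$
Indeed, for $Y\ne0$, the ranges of $QY$ over all words $Q$ span a nonzero invariant subspace, hence the whole space. So $UQY\neq0$ for some $Q$ whenever $U\ne0$, and compactness of the unit spheres gives (9). This standard argument (compare [19]) works over $\mathbb R$ or $\mathbb C$.

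**Lemma 4.** *Let $d\ge2$, $A_0=J$, $C_0=c$ and $D_0=-c$. Suppose that LTI controllers solve the problem. Fix a follower $i$, and put $m=\dim x_i+\dim z_i$. Then there are a real space $W$ with $\dim W\le m$, operators $M_0,M_1$ on $W$, a vector $g\in W$ and an injection $\iota:\mathbb R^d\to W$ such that*
$$
M_0\iota=\iota J,\qquad M_1\iota=\iota J+gc. \tag{10}
$$
*Let $\alpha$ be the largest exponential growth rate under arbitrary switching between $M_0$ and $M_1$. Let $-\beta$ be the spectral abscissa of $M_1$. Then $\alpha,\beta>0$ and $\alpha/(\alpha+\beta)\le\rho$.*

*Proof.* We use two graphs. Mode $0$ is the empty graph, and mode $1$ is the star from the leader with weights $\underline a$. Set $\omega_i=0$.

The state $(x_0,x_i,z_i)\in\mathbb R^{d+m}$ obeys a switched linear system with modes $M_0,M_1$ and output $e_i=\mathcal E(x_0,x_i,z_i)$. The leader enters the follower dynamics only in mode $1$, and only through $cx_0$. Thus (10) holds on $\mathbb R^{d+m}$ with $\iota x_0=(x_0,0,0)$. We keep the same symbols, and use Euclidean norms, on subspaces and quotients.

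*Step I: removing unobservable states.* Let $V$ be the quotient by the invariant subspace $\bigcap_Q\ker\mathcal EQ$, where $Q$ ranges over all words. There are finitely many *test words* $R$ and a constant $c_1>0$ such that
$$
\max_R\|\mathcal ERY\|\ge c_1\|Y\|\quad\text{for every operator $Y$ on $V$.}
$$
Since $\mathcal E\iota\mathbf e_1=-1$, the vector $\iota\mathbf e_1$ is nonzero in $V$.

*Step II: locating the Jordan chain.* Take a maximal chain $0=V_0\subset V_1\subset\dots\subset V$ of common invariant subspaces. Let $j$ be the least index with $\iota\mathbf e_1\in V_j$. Then $g=M_1\iota\mathbf e_1\in V_j$, so $M_0\iota=M_1\iota=\iota J$ in $V/V_j$.

Suppose that $\iota\ne0$ in this quotient. Since $J$ is nilpotent, some nonzero vector is annihilated by both modes. Every word then has norm at least one on $V$. Alternate long spells of mode $1$ with suitably chosen test words. The resulting signal satisfies Assumption 2, and its transition matrix has $\mathcal E\Phi(t)\not\to0$. This contradicts regulation.

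Hence $\iota\mathbb R^d\subset V_j$. Put $W=V_j/V_{j-1}$, on which the modes are irreducible. The kernel of $\iota:\mathbb R^d\to W$ is $J$-invariant and does not contain $\mathbf e_1$. It is therefore zero.

*Step III: comparing the rates.* Since $d\ge2$, the family $e^{M_0t}$ is unbounded on $W$. Choose $t$ with $\|e^{M_0t}\|\ge2/c_0$ and apply (9) repeatedly. This shows that $\alpha>0$.

Suppose that $(1-\rho)\alpha>\rho\beta$. Choose $\rho'\in(\rho,1)$ with $(1-\rho')\alpha>\rho'\beta$. By submultiplicativity, for each $t$ there is a word $Y_t$ of duration $(1-\rho')t$ with $\|Y_t\|\ge\frac12e^{\alpha(1-\rho')t}$ on $W$. Also, $\|e^{M_1\rho't}\|\ge e^{-\beta\rho't}$. By (9), some words
$$
U_t=e^{M_1\rho't}Q\,Y_t,\qquad Q\in\mathcal Q,
$$
have norms on $W$ tending to infinity with $t$.

Fix a large $t$, and build a signal in rounds. Each round consists of a word from $\mathcal Q$ chosen by (9), then $U_t$, then a test word chosen as in Step I. The test words have bounded inverses. So, for $t$ large enough, each round at least doubles the norm of the transition matrix on $W$. The norm on $V$ is no smaller, and hence $\mathcal E\Phi$ is unbounded.

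Each round lasts $t+O(1)$ and contains a spell of length $\rho't$. Assumption 2 therefore holds for large $t$, which is a contradiction.

Thus $(1-\rho)\alpha\le\rho\beta$. In particular $\beta>0$, so $M_1$ is Hurwitz on $W$. On $\mathbb R^{d+m}$ it has $d$ zero eigenvalues from the leader. Hence $\dim W\le m$. ∎

### 5.2 Dimension Estimate

**Lemma 5.** *In the setting of Lemma 4, for all $r\ge1$ and $x>0$,*
$$
d\ln\Big(1+\frac{2rx}{1+x}\Big)\le\ln(16r)+2rx\,m\rho. \tag{11}
$$

*Proof.* Fix $\alpha'>\alpha$. Give $W$ the norm $\sup_Qe^{-\alpha'|Q|}\|Q\xi\|$, where $|Q|$ is the duration of the word $Q$. In this norm, $\|e^{M_jt}\|\le e^{\alpha't}$ for $j=0,1$.

Put $\eta=x\alpha'$, $\mu=\alpha'+\eta$ and $R_j=(\mu I-M_j)^{-1}$. Then $\|R_j\|\le1/\eta$, and (10) gives
$$
(R_1-R_0)\iota=R_1g\;c(\mu I-J)^{-1}.
$$
Here $g\ne0$, because $M_1$ is Hurwitz. By the Hahn–Banach theorem, there is a functional $\ell$ on $W$ with
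$$
\ell\iota=c(\mu I-J)^{-1},\qquad \|\ell\|\,\|R_1g\|\le2/\eta .
$$
Define the proper rational function
$$
D(s)=1+(\mu-s)\,\ell(sI-M_1)^{-1}g .
$$
It has at most $m$ poles, all in ${\rm Re}\,s\le-\beta$, and $D(\mu)=1$.

By (10), $(sI-M_1)^{-1}g=-\iota\nu(s)+O(s^d)$. Moreover, $\ell\iota\nu(s)=(\mu-s)^{-1}+O(s^d)$. Therefore $D$ has a zero of order at least $d$ at the origin.

Next we bound $D$ on the line ${\rm Re}\,s=\sigma:=\mu+r\eta$. We have
$$
(sI-M_1)^{-1}g=R_1g+(\mu-s)(sI-M_1)^{-1}R_1g,\qquad |\ell e^{M_1t}R_1g|\le\frac2\eta e^{\alpha't}.
$$
With $y=|s-\mu|/\eta\ge r$, it follows that
$$
|D(s)|\le1+2y+\frac{2y^2}{r+1}\le\frac{4y^2}{r}.
$$

For ${\rm Re}\,z<\sigma$, let $B_z(s)=(s-z)/(s-2\sigma+\bar z)$, which has modulus one on the line. Let $z_j$ be the poles of $D$, counted with multiplicity. The function
$$
\frac{\eta^2D(s)}{(s-\mu-2r\eta)^2}\cdot\frac{\prod_jB_{z_j}(s)}{B_0(s)^d}
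$$
is bounded and analytic in ${\rm Re}\,s\le\sigma$. On the line, $|s-\mu-2r\eta|=|s-\mu|$, so its modulus there is at most $4/r$. At $s=\mu$,
$$
|B_0(\mu)|^{-1}=1+\frac{2r\eta}{\mu},\qquad |B_{z_j}(\mu)|^{-1}\le1+\frac{2r\eta}{\mu+\beta}.
$$
The maximum principle now gives
$$
\Big(1+\frac{2rx}{1+x}\Big)^d\le16r\Big(1+\frac{2r\eta}{\mu+\beta}\Big)^m\le16r\exp\Big(\frac{2rxm\alpha'}{\alpha'+\beta}\Big).
$$
Let $\alpha'\downarrow\alpha$ and apply Lemma 4. ∎

### 5.3 Main Results

**Theorem 2.** *Let $d\ge2$, $A_0=J$, $C_0=c$ and $D_0=-c$. If LTI controllers solve the problem, then every follower satisfies $\dim x_i+\dim z_i\ge d$ and*
$$
(\dim x_i+\dim z_i)\,\rho\ \ge\ \max\{d-4\sqrt d,\ d/200\}.
$$

*Proof.* The first bound holds because $\iota$ is injective.

Take $r=1$ and $x=d^{-1/2}$ in (11). Since $\ln\frac{1+3x}{1+x}\ge\frac{2x}{1+2x}\ge2x(1-2x)$, we get
$$
m\rho\ge d-(2+\ln4)\sqrt d\ge d-4\sqrt d.
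$$
Take instead $r=32$ and $x=1$. Then $64m\rho\ge d\ln33-\ln512\ge0.37d$, so $m\rho\ge d/200$. ∎

**Theorem 3.** *For every $d\ge2$ and $\rho\in(0,1)$,*
$$
\frac{d-4\sqrt d}{\rho}-1\ \le\ N^*(d,\rho)\ \le\ \frac{d+3d^{1/3}\ln(2d)}{\rho}+2,
$$
*and $d/(400\rho)\le N^*(d,\rho)\le5d/\rho$. In particular, $\rho N^*(d,\rho)/d\to1$ as $d\to\infty$, uniformly in $\rho$.*

*Proof.* The upper bounds follow from Theorem 1 and $d+\Delta\le4d$.

For the lower bounds, take the leader of Theorem 2 and the followers
$$
\dot x_i=u_i,\qquad y_{di}=x_i,\qquad e_i=x_i-cx_0,
$$
with no offsets or local measurements. Then $p=1$, and Assumption 1 holds with $u_i=-\chi_{i1}-\chi_{i2}$. Theorem 2 gives $N^*\ge d-1\ge1$ and $(N^*+1)\rho\ge\max\{d-4\sqrt d,\ d/200\}$. Both lower bounds follow. ∎

**Remark 5.** The proof of Theorem 2 uses only two graphs. It also applies if the controller matrices depend on the current graph. The signals constructed have bounded gaps between spells, but the bound depends on the controller. Neither Assumption 2 nor its counterpart in [1] prescribes such a bound.

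## 6 Case Studies

### 6.1 Case I: Balanced Graphs

For $N\ge d\ge2$, define
$$
\rho_{N,d}=\sup_{\pi/(2d)<\theta<\pi/2}\ \frac{\tan\dfrac{d\theta-\pi/2}{N-1}}{\tan\theta}. \tag{12}
$$
Substituting $x=\tan\theta$ shows that $\rho\ge\rho_{N,d}$ if and only if
$$
d\arctan x-(N-1)\arctan(\rho x)\le\pi/2\quad\text{for all }x>0. \tag{13}
$$

Consider identical observers of order $N$ that contain a copy of $J$ and exchange a scalar output estimate. Their errors obey
$$
\dot\xi_i=F\xi_i-K\sum_{j=1}^nl_{ij}(t)\,C\xi_j. \tag{14}
$$
Here $F\in\mathbb R^{N\times N}$ has the eigenvalue zero with multiplicity at least $d$, $K$ is a column, and $C$ is a row. For $p=p_2=1$ and $\mathcal L_i=0$, this class contains (5). With $N=d$, it also contains the observer of [1].

**Theorem 4.** *Restrict Assumption 2 to graphs that are always balanced, and let $N\ge d\ge2$.*

*(i) If $\rho>\rho_{N,d}$ and Assumption 1 holds, then an observer (5) of order at most $pN$, with $u_i=K_i\hat\chi_i$, solves the problem for every $n$.*

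*(ii) If $\rho<\rho_{N,d}$ and $n$ is sufficiently large, then no choice of $(F,K,C)$ makes (14) converge to zero for all admissible weights and initial states.*

*Proof of (i).* By Lemma 3 and the proof of Theorem 1, it suffices to find a filter satisfying (B) and (6). Choose $\rho_0\in(\rho_{N,d},\rho)$, and put $\beta=1/\rho_0-1$ and $M=N-1$. Let
$$
\varphi(x)=M\arctan(\rho_0x)-d\arctan x .
$$
At $s=1+\mathrm ix$, the function $s^d/(s+\beta)^M$ has argument $-\varphi(x)$. By (13), $\varphi(x)>-\pi/2$ for $x>0$.

If $N=d$, then also $\varphi(x)\le0$ for $x>0$. So $f=s^d/(s+\beta)^M$ works with $\alpha=1$.

Now let $M\ge d$. The derivative $\varphi'$ has the sign of $M\rho_0-d+\rho_0(M-d\rho_0)x^2$. Thus, after a possible initial decrease, $\varphi$ increases strictly to $(M-d)\pi/2$. The positive zeros $x_1,\dots,x_q$ of $\cos\varphi$ are therefore simple, and $2q\le M-d$. Set
$$
f_0(s)=\frac{s^d\prod_{j=1}^q\big((s-1)^2+x_j^2\big)}{(s+\beta)^M}.
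$$
At $s=1+\mathrm ix$, the product is real and has the sign of $\cos\varphi(x)$. Hence ${\rm Re}\,f_0\ge0$ on ${\rm Re}\,s=1$. Since $f_0$ is bounded, analytic and nonconstant in ${\rm Re}\,s\ge1$, its real part is positive in ${\rm Re}\,s>1$.

Choose $\alpha>1$ so close to $1$ that (6) holds. For small $\eta_1>0$, the real part of $f_0+\eta_1s^M/(s+\beta)^M$ has a positive lower bound on ${\rm Re}\,s=\alpha$. The real part of $s^{M+1}/(s+\beta)^M$ is bounded on that line. So, for small $\eta_2>0$,
$$
f(s)=\frac1{\eta_2}\Big(f_0(s)+\frac{\eta_1s^M+\eta_2s^{M+1}}{(s+\beta)^M}\Big)
$$
is a filter of order $N$ satisfying (B). ∎

*Proof of (ii).* Suppose that a convergent design exists for infinitely many $n$. We will derive (13). By scaling $K$, take $\underline a=1$.

*Step I: a Fourier mode.* Use circulant graphs with leader weight $a_0\in[0,1]$ and weight $a_j\in[0,1]$ at offset $j$. They are balanced. On the first Fourier mode, (14) becomes $\dot z=(F-\lambda(t)KC)z$, where
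$$
\lambda=a_0+\sum_{j=1}^{n-1}a_j(1-e^{2\pi\mathrm ij/n}).
$$
Let $\Omega_n$ be the set of these values. The star gives $\lambda=1$, and the complete graph gives $\lambda=n+1$. Both are rooted.

The set $\Omega_n$ is convex, contains $0$, and is closed under conjugation. For small $\delta>0$, unit weights at the offsets $1\le j\le\delta n$ give a point whose real part grows linearly in $n$ and whose argument is within $\pi\delta$ of $-\pi/2$. Consequently, any bounded part of a sector $|\arg\lambda|\le\theta<\pi/2$ lies in $\Omega_n$ for all large $n$.

*Step II: root locations.* Write $C(sI-F)^{-1}K=Q_n/P_n$ in lowest terms, so $\deg Q_n\le N-1$. Since $F-KC$ is Hurwitz, no zero eigenvalue of $F$ is cancelled. Thus $s^d$ divides $P_n$.

Pass to a minimal realization, where the modes $F$ and $F-KC$ are irreducible over $\mathbb C$. Let $-\beta<0$ be the largest real part of a root of $P_n+Q_n$ or $P_n+(n+1)Q_n$.

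For every $\lambda\in\Omega_n$, the roots of $P_n+\lambda Q_n$ have real part at most $\rho\beta/(1-\rho)$. Otherwise the rounds in Step III of Lemma 4 give an admissible divergent signal. Here $Y_t$ holds $\lambda$ constant, the spells use the graph attaining $\beta$, and no test words are needed.

Rescale $s$ so that $\beta=1/\rho-1$. The bound on the real parts then equals $1$.

*Step III: passage to the limit.* Fix a norm on polynomials of degree at most $N$. Along a subsequence, $P_n/\|P_n\|\to P$ and $Q_n/\|Q_n\|\to Q$, with both limits nonzero. Put $\gamma_n=\|Q_n\|/\|P_n\|$.

The numbers $\gamma_n$ are bounded away from zero. Otherwise $(P_n+Q_n)/\|P_n\|\to P$ along a further subsequence, and $P(0)=0$ contradicts Hurwitz's theorem.

Thus $n\gamma_n\to\infty$. Hurwitz's theorem applied to $P_n+(n+1)Q_n$ shows that all roots of $Q$ lie in ${\rm Re}\,s\le-\beta$.

For fixed $\lambda$ with ${\rm Re}\,\lambda>0$, Step I gives $\lambda/\gamma_n\in\Omega_n$ for large $n$. So the polynomial $P+\lambda Q$, which is nonzero at the origin, has no root in ${\rm Re}\,s>1$. The nonconstant function $P/Q$ therefore has positive real part in that half-plane.

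*Step IV: the phase count.* For $\eta>0$, follow the argument of $P/Q$ from $1+\eta-\mathrm ix$ to $1+\eta+\mathrm ix$. Its total increase is at most $\pi$. The $d$ zeros at the origin contribute $2d\arctan\frac{x}{1+\eta}$, and all other zeros contribute nonnegative amounts. Each of the at most $N-1$ poles subtracts at most $2\arctan(\rho x)$. Letting $\eta\downarrow0$ gives (13). ∎

**Corollary 1.** *We have $\rho_{d,d}=1-1/d$ and $\rho_{N,d}\le(d-1)/N$. Hence, under Assumptions 1 and 2 with balanced graphs, order $pN$ suffices whenever $N\rho>d-1$.*

*Proof.* For $N=d$, put $\theta=\pi/2-\vartheta$ in (12). The ratio becomes $\tan\vartheta/\tan\frac{d\vartheta}{d-1}$. By convexity of the tangent it is at most $(d-1)/d$, which is its limit as $\vartheta\to0$.

For $y>0$, the quantity $(N-1)\arctan(y/N)$ increases with $N$. So (13) holds with $\rho=(d-1)/N$ for every $N\ge d$. ∎

**Example.** For $N=d+1$, the supremum in (12) is attained at $\theta=\pi/4+\pi/(4d)$, and
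$$
\rho_{d+1,d}=\frac{1-\sin(\pi/2d)}{1+\sin(\pi/2d)}.
$$
For a ramp ($d=2$), one extra observer state lowers the critical fraction from $1/2$ to $3-2\sqrt2\approx0.172$. For a parabola ($d=3$), it lowers the fraction from $2/3$ to $1/3$.

### 6.2 Case II: Continuously Varying Weights

When links fade continuously, the spells need not be assumed.

**Corollary 2.** *Let Assumption 1 hold, and let the weights have a known modulus of uniform continuity. Suppose that the set of times at which the graph is rooted has lower density at least $\rho$. Then the conclusion of Theorem 1 holds under the same condition on $N$. For balanced graphs, so do those of Theorem 4(i) and Corollary 1.*

*Proof.* Choose $\tau$ so that no weight changes by more than $\underline a/2$ within time $\tau$. The open $\tau$-neighborhood of the rooted times is a disjoint union of intervals of length at least $\tau$. Throughout these intervals, the graph is rooted with threshold $\underline a/2$. Assumption 2 therefore holds with this threshold. ∎

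## 7 Conclusions

This paper related the connected fraction of a switching network to the order of LTI controllers for coordinated output regulation. When connectivity comes in spells of any fixed minimum length, every positive fraction $\rho$ suffices, however fast the graph changes. The least order per output in the worst case is asymptotically $d/\rho$. The network size, the spell length and the instability of the agents affect only the gains. For identical scalar-message observers on large balanced networks, the critical fraction is exactly (12).

The lower bound was proved with a scalar reference and with no prescribed limit on the length of an outage. Future directions include the least order for a fixed number $p>1$ of outputs, the effect of a prescribed outage limit, and the sensitivity of these high-gain designs to noise.

## References

[1] Z. Meng, T. Yang, D. V. Dimarogonas, K. H. Johansson, Coordinated output regulation of heterogeneous linear systems under switching topologies, arXiv:1402.2583 (2014).

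[2] H. F. Grip, T. Yang, A. Saberi, A. A. Stoorvogel, Output synchronization for heterogeneous networks of non-introspective agents, Automatica 48 (2012).

[3] L. Moreau, Stability of continuous-time distributed consensus algorithms, IEEE Conference on Decision and Control, 2004.

[4] L. Scardovi, R. Sepulchre, Synchronization in networks of identical linear systems, Automatica 45 (2009).

[5] Y. Su, J. Huang, Cooperative output regulation with application to multi-agent consensus under switching network, IEEE Trans. Syst. Man Cybern. B 42 (2012).

[6] X. Wang, J. Zhu, J. Feng, A new characteristic of switching topology and synchronization of linear multiagent systems, IEEE Trans. Automat. Control 64 (2019).

[7] Y. Chen, T. Liu, J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975 (2026).

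[8] H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, G. Wen, A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies, arXiv:2604.23203 (2026).

[9] J. Wang, D. Cheng, X. Hu, Consensus of multi-agent linear dynamic systems, Asian J. Control 10 (2008).

[10] T. Yang, H. F. Grip, A. Saberi, M. Zhang, A. A. Stoorvogel, Synchronization in time-varying networks of non-introspective agents without exchange of controller states, American Control Conference, 2014.

[11] Y. Chitour, M. Sigalotti, On the stabilization of persistently excited linear systems, SIAM J. Control Optim. 48 (2010).

[12] J. P. Hespanha, Uniform stability of switched linear systems: extensions of LaSalle's invariance principle, IEEE Trans. Automat. Control 49 (2004).

[13] R. Engel, G. Kreisselmeier, A continuous-time observer which converges in finite time, IEEE Trans. Automat. Control 47 (2002).

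[14] M. Mboup, C. Join, M. Fliess, Numerical differentiation with annihilators in noisy environment, Numer. Algorithms 50 (2009).

[15] I. E. Pritsker, R. S. Varga, Weighted polynomial approximation in the complex plane, Constr. Approx. 14 (1998).

[16] B. A. Francis, The linear multivariable regulator problem, SIAM J. Control Optim. 15 (1977).

[17] F. Carlson, Une inégalité, Ark. Mat. Astr. Fys. 25B (1934).

[18] B. D. O. Anderson, S. Vongpanitlerd, Network Analysis and Synthesis, Prentice-Hall, 1973.

[19] F. Wirth, The generalized spectral radius and extremal norms, Linear Algebra Appl. 342 (2002).
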